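# Efficiency and Breakdown of Transportable Regression Calibration with Many Exposures

Claude

*Autonomous unpublished manuscript*

## Abstract

Dietary questionnaires record dozens or hundreds of error-prone exposures, whereas a typical validation study has a few hundred participants. Transportable regression calibration corrects the main study assuming only that the two studies share a measurement error process. We ask how many exposures this assumption can support. We answer the question for the normal linear model, without sparsity, when the number of exposures may be proportional to the sample sizes. The answer depends on the largest eigenvalue $\tau$ of a $2\times2$ matrix formed from the sample sizes and the reliabilities of the surrogates. For $\tau<1$, one additional scalar equation gives an asymptotically normal estimator that attains the exact local minimax risk. Its confidence interval includes a check that preserves coverage however small the reliabilities are. For $\tau\ge1$, no estimator is uniformly root-$n$ consistent, even if the covariance matrices are known to any fixed accuracy. For $\tau>1$, every uniformly valid confidence set is unbounded with non-vanishing probability, although all reliabilities are bounded away from zero.

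**Keywords:** External Validation Study; High-Dimensional Inference; Measurement Error; Minimax Efficiency; Transportability

## 1 Introduction

Regression calibration is the usual correction for exposure measurement error in epidemiology (Carroll et al., 2006). With an external validation study, it can be biased if the true exposures are distributed differently in the two populations. Li et al. (2025) removed this bias under *single transportability*, which requires only that the surrogates follow the same model, given the true exposures and confounders, in both studies. Later work treats mixed Berkson-like and classical-like errors (Li et al., 2026) and external replicate measurements (Zhao et al., 2026). These articles do not study a growing number of exposures.

The estimator of Li et al. (2025) inverts the difference of two covariance matrices, one estimated from each study. With many exposures, neither estimate is consistent in operator norm, and their difference can be indefinite even though the model is correct. It is natural to ask whether this is a defect of the estimator or a limit of single transportability itself.

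The available high-dimensional theory does not settle this. Penalized corrections need sparse coefficients (Loh and Wainwright, 2012; Datta and Zou, 2017). Koltchinskii (2021) estimates smooth functionals of a normal covariance matrix efficiently in dimension at most $n^\alpha$, $\alpha<1$, where the classical variance bound remains valid. In proportional dimension, Mestre (2008) gives consistent resolvent-based estimators, and Bai et al. (2007) and Hachem et al. (2013) study bilinear forms of resolvents. These last results concern one sample covariance matrix and give no lower bounds.

This article makes three contributions. First, we give an asymptotically normal estimator with a consistent variance estimate. It subtracts only part of the estimated error covariance. That device is due to Fuller (1987) in fixed dimension, and the asymptotics resemble those of Bekker (1994) for many instruments. Second, we show that its variance is the exact local minimax bound, and that no root-$n$ estimator exists once this bound diverges. Third, we show that the same threshold decides whether valid confidence sets can be bounded. Gleser and Hwang (1987) and Dufour (1997) proved that such sets are unbounded with positive probability. In fixed dimension that probability can vanish asymptotically at every identified parameter. Above our threshold it cannot.

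## 2 Methods

### 2.1 Notation

The main study records $(Y,Z,W)$ for $n_M$ individuals and the validation study records $(X,Z,W)$ for $n_V$ others. The true exposures $X$ and surrogates $Z$ have dimension $p$, and the confounders $W$ have dimension $q$. We assume
$$
Y=\beta_0+\beta_1^TX+\beta_2^TW+\epsilon_y,\qquad Z=c_0+C_1^TX+C_2^TW+\epsilon_e, \tag{1}
$$
with $C_1$ invertible. The errors $\epsilon_y\sim N(0,\sigma^2)$ and $\epsilon_e\sim N(0,\Sigma_e)$ are independent of each other and of $(X,W)$, and $\sigma^2>0$. Single transportability says that the second equation holds in both studies.

In the main study, $X$ given $W$ is normal with linear mean and nonsingular covariance $\Sigma_X$. The confounders and the validation exposures are treated as fixed, with full-rank design matrices. No distribution is assumed for them.

The target is $\psi=a^T\beta_1$ for a given vector $a$. Put
$$
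\Sigma_u=C_1^T\Sigma_XC_1,\qquad \Sigma_z=\Sigma_u+\Sigma_e,\qquad \theta=C_1^{-1}\beta_1,\qquad b=C_1^Ta,
$$
so that $\psi=b^T\theta$. Let $d=p+1$. Let $\Omega_1$ be the main-study covariance of $(Y,Z)$ given $W$, and let $\Omega_2=\operatorname{diag}(0,\Sigma_e)$. Then $\Sigma=\Omega_1-\Omega_2$ is the covariance of $(Y,C_1^TX)$ given $W$, and is positive definite.

The triple $(\Omega_1,\Omega_2,b)$ determines $\psi$. By the *remaining coefficients* we mean the intercepts, the coefficients of $W$, and the part of $C_1$ not fixed by $b$. They are unrestricted throughout.

### 2.2 Transportable Regression Calibration

Let $n_1=n_M-q-1$, $n_2=n_V-p-q-1$, $n=n_1+n_2$ and $N=\operatorname{diag}(n_1,n_2)$. In the main study, regress $(Y,Z)$ on $(1,W)$. Denote the residual covariance, with divisor $n_1$, by $S_1$, and its $(Z,Z)$ and $(Z,Y)$ blocks by $S_z$ and $s_{zy}$. In the validation study, least squares gives $\widehat C_1$ and the residual covariance $S_e$, with divisor $n_2$.

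Put $S_2=\operatorname{diag}(0,S_e)$ and $\widehat b=\widehat C_1^Ta$. The statistics $S_1,S_2,\widehat b$ are independent, with
$$
n_gS_g\sim\text{Wishart}(n_g,\Omega_g),\qquad \widehat b\sim N(b,\omega\Sigma_e).
$$
Here $\omega=a^T(X_\perp^TX_\perp)^{-1}a$ is known, where $X_\perp$ contains the validation exposures after regression on $(1,W)$.

Up to the choice of divisors, the estimator of Li et al. (2025) is
$$
\widehat C_1(S_z-S_e)^{-1}s_{zy}. \tag{2}
$$
If $p/n$ tends to a small positive constant, its contrast estimates $b^T(\Sigma_z-\rho\Sigma_e)^{-1}\Sigma_u\theta$ with $\rho>1$; see (A7). Thus (2) overcorrects.

### 2.3 Reliability Condition

All parameters may depend on $n$. For a constant $K$ we use two conditions.

**(C1)** $n_1,n_2\ge n/K$, $p\le Kn$ and $\omega\le K/n$. The norm $|b|$ and the eigenvalues of $\Omega_1$ and $\Sigma_e$ lie in $[1/K,K]$.

**(C2)** The eigenvalues of $\Sigma$ are at least $1/K$.

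The reliabilities $\lambda_1,\dots,\lambda_p$ are the eigenvalues of $\Sigma_z^{-1}\Sigma_u$. They are the squared canonical correlations between $X$ and $Z$, given $W$, in the main study. Under (C1) and (C2) they are bounded away from 0 and 1. Define
$$
Q=\sum_{j=1}^p\frac1{\lambda_j^2}\begin{pmatrix}1&1-\lambda_j\\1-\lambda_j&(1-\lambda_j)^2\end{pmatrix},\qquad \tau=\text{largest eigenvalue of }N^{-1}Q. \tag{3}
$$
Thus $\tau<1$ exactly when $N-Q$ is positive definite. In that case let $r=\Sigma_u^{-1}b$, $\mathbf 1=(1,1)^T$, and
$$
V=\begin{pmatrix}r^T\Sigma_zr\\ r^T\Sigma_er+n_2\omega\end{pmatrix}^{T}(N-Q)^{-1}\begin{pmatrix}\sigma^2+\theta^T\Sigma_e\theta\\ \theta^T\Sigma_e\theta\end{pmatrix}+(r^T\Sigma_e\theta)^2\,\mathbf 1^T(N-Q)^{-1}\mathbf 1. \tag{4}
$$
Setting $Q=0$ gives the fixed-dimensional delta-method variance of (2). The matrix $N-Q$ plays the role that $n-p$ plays in ordinary least squares.

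### 2.4 Transportable Regression Calibration with Many Exposures

The proposed method is given in Algorithm 1.

**Algorithm 1.** Transportable regression calibration with many exposures, for $d<n_1$.

1. Compute the eigenvalues $\varphi_1\ge\dots\ge\varphi_d$ of $S_1^{-1}S_2$, and put $D(k)=\sum_jk\varphi_j/(1-k\varphi_j)$.

2. Find the root $\widehat k\in(0,1/\varphi_1)$ of
$$
k\{1+D(k)/n_2\}+\{d+D(k)\}/n_1=1. \tag{5}
$$

3. Compute $\widehat\theta=(S_z-\widehat kS_e)^{-1}s_{zy}$, $\widehat\beta_1=\widehat C_1\widehat\theta$ and $\widehat\psi=a^T\widehat\beta_1$.

4. Put $m_1=n_1-d-D(\widehat k)$, $m_2=n_2+D(\widehat k)$ and
$$
\widehat G=\operatorname{diag}(m_1,m_2)-\Big\{\frac1{\widehat kD'(\widehat k)}+\frac1{m_1}+\frac1{m_2}\Big\}^{-1}\mathbf 1\mathbf 1^T.
$$
Form the $d$-vectors $v_1=(0,\,(m_1/n_1)(S_z-\widehat kS_e)^{-1}\widehat b)$ and $v_2=(-1,\widehat\theta)$. Let $h_{ij}\in\mathbb R^2$ have entries $n_gv_i^TS_gv_j/m_g^2$, $g=1,2$. Compute
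$$
\widehat V=\{h_{11}+(0,\omega)^T\}^T\widehat Gh_{22}+h_{12}^T\widehat Gh_{12}.
$$

5. For a fixed $\gamma\in(0,1)$, check whether $d\le(1-\gamma)n_1$ and $1-\widehat k\varphi_1\ge\gamma$. If so, report $\widehat\psi\pm z_{1-\alpha/2}\widehat V^{1/2}$. Otherwise, and also when $d\ge n_1$, report the real line.

The left side of (5) increases from $d/n_1$ to infinity. Hence the root is unique, and $S_1-\widehat kS_2$ is always positive definite.

**Theorem 1.** *Assume (C1), (C2) and $\limsup\tau<1$. Then $nV$ is bounded away from zero and infinity, $(\widehat\psi-\psi)/V^{1/2}\to N(0,1)$ in distribution, and $\widehat V/V\to1$ in probability.*

For the lower bound, let $\mathcal N_\varepsilon$ consist of all parameter values with $\|\widetilde\Omega_g-\Omega_g\|\le\varepsilon$ in operator norm, $g=1,2$, and $|\widetilde b-b|\le\varepsilon$. Write $\widetilde\psi$ for the corresponding target.

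**Theorem 2.** *Assume (C1), (C2) and $\tau\to\tau_\infty$. If $\tau_\infty<1$, suppose $nV\to V_\infty$. If $\tau_\infty\ge1$, put $V_\infty=\infty$. For every $\varepsilon>0$ and every bounded, continuous, nondecreasing loss $\ell$,*
$$
\liminf_{n\to\infty}\ \inf_T\ \sup_{\mathcal N_\varepsilon}E\,\ell\big(\sqrt n\,|T-\widetilde\psi|\big)\ \ge\ E\,\ell\big(|N(0,V_\infty)|\big).
$$
*The infimum is over all estimators, and the right side is $\sup\ell$ when $V_\infty=\infty$.*

Theorem 1 holds along every parameter sequence satisfying its conditions, and hence uniformly. So $\widehat\psi$ attains this bound as $\varepsilon\to0$. For $\tau_\infty\ge1$, no estimator is uniformly root-$n$ consistent on any $\mathcal N_\varepsilon$.

In practice one does not know whether (C2) holds. Call a confidence set *$K$-valid* if its asymptotic coverage is at least $1-\alpha>0$, uniformly over all parameters satisfying (C1) with constant $K$.

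**Theorem 3.** *(a) The interval in Algorithm 1 is $K$-valid for every $K$ and $\gamma$. Under the conditions of Theorem 1, and for sufficiently small $\gamma$, the check in step 5 is passed with probability tending to one. If the studies are normal and satisfy (C1), but $\Omega_1-\Omega_2$ is not positive definite, it is passed with probability tending to zero.*

*(b) Assume (C1), (C2) and $\liminf\tau>1$. There is a $K'$ such that every $K'$-valid confidence set is unbounded with probability bounded away from zero, at the given $(\Omega_1,\Omega_2,b)$ and some values of the remaining coefficients. Moreover, for some $c>0$, no test consistently distinguishes these parameters from the normal studies in which $\Sigma_z-\Sigma_e$ has an eigenvalue below $-c$.*

In the last alternative, the validation error variance exceeds the entire main-study variance in some direction. Above the threshold, even this violation of single transportability cannot be excluded.

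The proofs are in the Appendix; their outline is as follows. The inverse of a weighted sum of $S_1$ and $S_2$ behaves like the inverse of a differently weighted sum of $\Omega_1$ and $\Omega_2$. Equation (5) makes the population weights equal and opposite.

For the lower bounds we perturb both covariance matrices in a few random directions. Such perturbations are known to be contiguous below the spiked-model threshold (Onatski et al., 2013). We choose their prior so that the mixture likelihood is a Gaussian integral. This gives an exponential family whose sufficient statistics are versions of our estimator. These families recover, term by term, the expansion of (4) in powers of $N^{-1}Q$.

## 3 Numerical Studies

The numbers below are evaluations of (3), not simulation results. If all reliabilities equal $\lambda$, then
$$
\tau=\frac p{\lambda^2}\Big\{\frac1{n_1}+\frac{(1-\lambda)^2}{n_2}\Big\}.
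$$
However large the main study is, $\tau<1$ requires $n_2>p(1-\lambda)^2/\lambda^2$. At $\beta_1=0$, the variance (4) is at least $1/(1-\tau)$ times the delta-method variance. Table 1 uses the sample sizes in the application of Li et al. (2025).

**Table 1.** Values of $\tau$ for $n_M=9577$, $n_V=658$, $q=1$ and a common correlation $\lambda^{1/2}$.

| Correlation | $\tau$ at $p=10$ | $\tau$ at $p=50$ | Largest $p$ with $\tau<1$ |
|---|---|---|---|
| 0.80 | 0.007 | 0.04 | 482 |
| 0.60 | 0.06 | 0.30 | 143 |
| 0.50 | 0.16 | 0.83 | 59 |
| 0.37 | 0.67 | 3.56 | 14 |
| 0.25 | 3.75 | 19.9 | 2 |

## 4 Illustrative Example

Li et al. (2025) report validation correlations of 0.25, 0.80, 0.25 and 0.37 for energy, alcohol, protein and fat. Using their squares as reliabilities gives $\tau\approx0.81$. This is only indicative, because these are not main-study canonical correlations and $p=4$ is small. It does suggest that the correction in (4) can matter with few exposures when they are poorly measured.

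Their summary statistics also show why a check is useful. Surrogate protein intake has standard deviation 37.0 in the validation study. A correlation of 0.25 leaves a residual standard deviation of 35.8, whereas the total in the main study is 28.0. Unless the other regressors raise the explained variance to about 43%, the matrix $S_z-S_e$ has a negative diagonal entry. This could explain the reversal of sign they report for protein. We have not analyzed the individual-level data.

## 5 Discussion

In fixed dimension, giving up equality of the exposure distributions costs a constant factor in variance. With many exposures it can cost the parametric rate. This is easiest to see when $C_1=I$ is known. All our results then hold with $n_2=n_V-q-1$ and $\omega=0$, by omitting $\widehat b$ from the proofs.

If the validation exposures came from the main-study population, $(n_2-p-1)a^T(X_\perp^TX_\perp)^{-1}s_{zy}$ would be unbiased. By the inverse Wishart moments, its variance would be $O(1/n)$ whenever $\limsup p/n_2<1$. Under single transportability alone, a correlation of 0.5 rules out this rate once $p/n_2\ge1/9$.

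Several limitations remain. The positive results use normality, although the lower bounds apply to any larger model. We have not found the optimal slower rate under (C2) when $\tau\ge1$. Theorem 3 leaves open whether valid sets can be bounded when $\tau\to1$. Finally, a failure of single transportability that keeps $\Omega_1-\Omega_2$ positive definite cannot be detected in the normal model.

## Appendix: Theoretical derivations

Constants $c,C>0$ do not depend on $n$. Vectors $x,y$ and matrices $F$ are deterministic with bounded norm, and error terms are uniform in them.

### Weighted sums of two Wishart matrices

The use of Gaussian integration by parts and the Poincaré inequality follows Pastur and Shcherbina (2011). In this subsection $\Omega_1,\Omega_2$ are any bounded positive semidefinite matrices of order $O(n)$. The matrix $M_g=n_gS_g$ is a sum of $n_g$ independent terms $\xi\xi^T$ with $\xi\sim N(0,\Omega_g)$.

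For any positive definite $\Sigma$ and $\mu\in\mathbb R^2$, define
$$
P=\Sigma^{-1},\quad \delta_g=\operatorname{tr}(P\Omega_g),\quad Q_{gh}=\operatorname{tr}(P\Omega_gP\Omega_h),\quad w_g=\frac{\mu_g}{n_g-\mu_g\delta_g},
$$
$$
B=\Sigma-\sum_g\mu_g\Omega_g,\qquad A=B+\sum_gw_gM_g,\qquad \Lambda=\operatorname{diag}(\mu_g^2/n_g).
$$
Call $(\Sigma,\mu)$ *admissible* if $\Sigma,P,\mu$ are bounded, $\mu_g\delta_g\le(1-c)n_g$, and $\Lambda Q$ has spectral radius at most $1-c$. Then $w_g=O(1/n)$ and
$$
c\le1+w_g\delta_g\le C,\qquad \mu_g(1+w_g\delta_g)=n_gw_g. \tag{A1}
$$

For the matrices of Section 2, $P=\operatorname{diag}(0,\Sigma_u^{-1})+vv^T/\sigma^2$ with $v=(-1,\theta)$. Under (C1) and (C2), the present $Q$ therefore differs from (3) by $O(1)$. This affects none of the statements, and we use the same symbols for both.

**Lemma 1.** *For an admissible pair there is $c_0>0$ such that $A\succeq2c_0I$ with probability at least $1-e^{-c_0n}$, for large $n$. The same holds after deleting any one term $\xi\xi^T$.*

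*Proof.* We use the comparison inequalities of Gordon (1985) in the following form. If $f$ is continuous on the unit sphere and $M\sim\text{Wishart}(m,\Omega)$, then
$$
\Pr\Big[\min_{|u|=1}\{f(u)+w\,u^TMu\}<0\Big]\le2\Pr\Big[\min_{|u|=1}\big\{f(u)+w\big(\chi|\Omega^{1/2}u|-\operatorname{sgn}(w)|\zeta^Tu|\big)_+^2\big\}\le0\Big],
$$
where $\chi^2\sim\chi^2_m$ and $\zeta\sim N(0,\Omega)$ are independent. This is the min–max comparison for $w>0$ and Slepian's comparison for $w<0$, applied to $(u^TMu)^{1/2}=\max_{|v|=1}\sum_iv_i\xi_i^Tu$. Apply it to $M_1$ and then to $M_2$, conditioning each time on the other variables.

The vector $z=(I-Q\Lambda)^{-1}\mathbf 1$ has entries in $[1,C]$. Put
$$
\delta^\varepsilon_g=\delta_g+\varepsilon nz_g,\qquad \mu_g^\varepsilon=\frac{n_gw_g}{1+w_g\delta_g^\varepsilon},\qquad \Sigma^\varepsilon=B+\sum_g\mu_g^\varepsilon\Omega_g.
$$
By (A1), $\mu^\varepsilon=\mu-\varepsilon n\Lambda z+O(\varepsilon^2)$. For a small fixed $\varepsilon$, it follows that $\Sigma^\varepsilon\succeq cI$ and
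$$
\operatorname{tr}\{\Omega_g(\Sigma^\varepsilon)^{-1}\}=\delta_g+\varepsilon n(Q\Lambda z)_g+O(\varepsilon^2n)\le\delta_g^\varepsilon-\varepsilon n/2.
$$

For $s,t\ge0$, $\delta>0$ and $1+w\delta>0$, completing the square gives
$$
w\{s-\operatorname{sgn}(w)t\}_+^2\ge\frac{ws^2}{1+w\delta}-\frac{t^2}\delta.
$$
So the comparison process for $u^TAu$ is at least
$$
u^T\Big(\Sigma^\varepsilon-\sum_g\zeta_g\zeta_g^T/\delta_g^\varepsilon\Big)u-C\sum_g|\chi_g^2/n_g-1|.
$$
Normal quadratic forms concentrate exponentially. Outside an exponentially small event, the two vectors $(\delta_g^\varepsilon\Sigma^\varepsilon)^{-1/2}\zeta_g$ therefore have squared lengths at most $1-c$. Their inner product and the last sum are also below any prescribed constant. This proves the bound. Deleting a term only lowers the degrees of freedom of one $\chi_g^2$ by one. ∎

Let $R$ be obtained from $A$ by replacing each eigenvalue $s$ by $1/\max(s,c_0)$. Then $R$ is bounded, is a Lipschitz function of $A$ in Frobenius norm, and equals $A^{-1}$ outside an exponentially small event. All variables below, and their derivatives, are polynomially bounded in $n$ and the data. Identities valid for $A^{-1}$ may thus be used inside expectations with negligible error.

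As a map from the underlying standard normal variables to Frobenius norm, $S_g$ has derivative $O(n^{-1/2}\|S_g\|^{1/2})$. Let $\Pi$ be a product of boundedly many matrices of the types $R$, $S_g$ and $F$. The Poincaré inequality gives
$$
\operatorname{var}(x^T\Pi y)=O(1/n),\qquad \operatorname{var}(\operatorname{tr}\Pi)=O(1). \tag{A2}
$$

**Lemma 2.** *For an admissible pair, let $\widehat\mu_g=w_g\{n_g-w_g\operatorname{tr}(M_gR)\}$. In $L^2$,*
$$
\widehat\mu_g-\mu_g=O(1/n),\qquad x^T(R-P)y=O(n^{-1/2}),\qquad \operatorname{tr}F(R-P)=O(1).
$$

*Proof.* Let $\Phi$ be a bounded, locally Lipschitz function of $(M_1,M_2)$ with polynomially bounded derivative. Integrate by parts in the factor $x^T\xi$ of each term of $x^TM_gRy$, using $dR=-R(dA)R$. This gives
$$
w_gE[x^TM_gRy\,\Phi]=E[\widehat\mu_g\,x^T\Omega_gRy\,\Phi]+w_gE[\partial_g\Phi]-w_g^2E[x^T\Omega_gRM_gRy\,\Phi], \tag{A3}
$$
where $\partial_g$ differentiates in $M_g$ in the direction $\Omega_gxy^TRM_g+M_gRyx^T\Omega_g$. The last term is $O(1/n)$.

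Take $\Phi=1$ and write $E\widehat\mu=\mu+\Delta$. By (A2), in operator norm,
$$
w_gE(M_gR)=(\mu_g+\Delta_g)\Omega_gER+O(1/n).
$$
Summing over $g$ and using $AR=I$ gives the first of the following equations, and taking traces gives the second:
$$
\Big(\Sigma+\sum_g\Delta_g\Omega_g\Big)ER=I+O(1/n),
$$
$$
(\mu_g+\Delta_g)\{1+w_g\operatorname{tr}(\Omega_gER)\}=n_gw_g+O(1/n).
$$
If $|\Delta|\le c$, the first implies $\operatorname{tr}(\Omega_gER)=\delta_g-(Q\Delta)_g+O(n|\Delta|^2+1)$. The second and (A1) then give $(I-\Lambda Q)\Delta=O(|\Delta|^2+1/n)$. Hence, for a smaller $c$, the inequality $|\Delta|\le c$ implies $|\Delta|\le C/n$.

The pairs $(\Sigma,t\mu)$, $0\le t\le1$, are uniformly admissible. Along this path $\Delta$ is continuous and vanishes at $t=0$. Thus $|\Delta|\le C/n$ at $t=1$, and $\|ER-P\|=O(1/n)$. Now apply (A2). ∎

Write $R_t$ for the matrix belonging to an admissible pair $(\Sigma,(t,-t))$. Put
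$$
H(t)=t(N-tQ)^{-1},\qquad s(x,y)=(x^TP\Omega_1Py,\ x^TP\Omega_2Py)^T.
$$

**Lemma 3.** *Let $R=R_t$ and $\widetilde R=R_{\tilde t}$ have weights $w_g$ and $\widetilde w_g$. In $L^2$,*
$$
w_g\widetilde w_g\,x^TRM_g\widetilde Ry=\{H(t\tilde t)s(x,y)\}_g+o(1/n),
$$
$$
t\tilde t\,x^TR\Omega_g\widetilde Ry=n_g\{H(t\tilde t)s(x,y)\}_g+o(1).
$$

*Proof.* By (A2) it suffices to treat expectations. Let $R^\circ$ be computed without one term $\xi\xi^T$ of $M_g$, and put $w^\circ=w_g(1-w_g\xi^TR\xi)$. On the event of Lemma 1, the Sherman–Morrison formula gives
$$
w^\circ=\frac{w_g}{1+w_g\xi^TR^\circ\xi},\qquad w_gR\xi=w^\circ R^\circ\xi,\qquad R=R^\circ-w^\circ R^\circ\xi\xi^TR^\circ.
$$
All moments of $nw^\circ$, $\operatorname{tr}F(R-R^\circ)$ and $\sqrt n|(R-R^\circ)x|$ are bounded. By Lemma 2, $\xi^TFR^\circ\xi=\operatorname{tr}(\Omega_gFP)+o_P(n)$. Hence $n_gw^\circ-\mu_g\to0$ in probability, and so in every $L^k$. The same statements hold with tildes.

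Let $Y_g=E(x^TR\Omega_g\widetilde Ry)$. Since $\xi$ is independent of $R^\circ$ and $\widetilde R^\circ$,
$$
w_g\widetilde w_gE(x^TRM_g\widetilde Ry)=n_gE[w^\circ\widetilde w^\circ(x^TR^\circ\xi)(\xi^T\widetilde R^\circ y)]=t\tilde t\,Y_g/n_g+o(1/n).
$$
Similarly,
$$
\begin{aligned}
w_gE(x^TRM_gF\widetilde Ry)&=n_gE\big[w^\circ(x^TR^\circ\xi)\{\xi^TF\widetilde R^\circ y-\widetilde w^\circ(\xi^TF\widetilde R^\circ\xi)(\xi^T\widetilde R^\circ y)\}\big]\\
&=\mu_gE(x^TR\Omega_gF\widetilde Ry)-t\tilde t\operatorname{tr}(\Omega_gFP)Y_g/n_g+o(1).
\end{aligned}
$$
Insert $R=P+\sum_gR(\mu_g\Omega_g-w_gM_g)P$ into $Y_h$, and use the last display with $F=P\Omega_h$. This yields $Y=s(x,y)+t\tilde t\,QN^{-1}Y+o(1)$. Admissibility gives $|t\tilde t|\tau\le1-c$, so solving for $Y$ proves both claims. ∎

Let $\eta\sim N(0,\Omega_2)$ be independent of $M_1,M_2$. Define
$$
T_t(x,y)=\sqrt n\,x^T(R_t-P)y,\qquad T^*_t(y)=t\,\eta^TR_ty.
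$$

**Lemma 4.** *Any fixed number of these variables are asymptotically jointly normal with mean zero. The two types are asymptotically uncorrelated. With $H=H(t\tilde t)$, the other asymptotic covariances are*
$$
\operatorname{cov}\{T_t(x,y),T_{\tilde t}(\tilde x,\tilde y)\}=n\{s(x,\tilde x)^THs(y,\tilde y)+s(x,\tilde y)^THs(y,\tilde x)\},
$$
$$
\operatorname{cov}\{T^*_t(y),T^*_{\tilde t}(\tilde y)\}=n_2\{Hs(y,\tilde y)\}_2.
$$
*They are asymptotically independent of any finite linear combination $J$, with bounded coefficients, of variables $\log\det R_t$ and $n^{-1/2}\eta^TR_t\eta$.*

*Proof.* Let $S$ be a linear combination of the variables, let $\varsigma^2$ be its claimed variance, and put $\Phi=\exp(i\vartheta S+iJ)$. Replace $x$ by $Px$ in (A3), sum over $g$, and use Lemma 2. This gives
$$
E[T_t(x,y)\Phi]=-\sqrt n\sum_gw_gE[\partial_g\Phi]+O(n^{-1/2}).
$$
Direct differentiation shows that
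$$
-\sqrt n\,w_g\partial_gT_{\tilde t}(\tilde x,\tilde y)=nw_g\widetilde w_g\big\{(\tilde x^T\widetilde R\Omega_gPx)(y^TRM_g\widetilde R\tilde y)+(\tilde x^T\widetilde RM_gRy)(x^TP\Omega_g\widetilde R\tilde y)\big\}.
$$
By Lemmas 2 and 3, its sum over $g$ is the stated covariance up to $o(1)$ in $L^1$.

Applied to $T^*$ or $J$, the operator $\sqrt n\,w_g\partial_g$ gives $O(n^{-1/2})$ in $L^1$. Indeed, $\partial_g\log\det\widetilde R=-2\widetilde w_gy^TRM_g\widetilde R\Omega_gPx=O(1)$. In the other cases $\eta$ appears only through inner products with vectors independent of it.

Next, integration by parts in $\eta$ gives $E[T_t^*(y)\Phi]=tE[\partial\Phi]$, where $\partial$ differentiates in $\eta$ in the direction $\Omega_2R_ty$. Here $\partial T=0$, $\partial J=O(n^{-1/2})$, and $t\,\partial T^*_{\tilde t}(\tilde y)$ is evaluated by Lemma 3.

Altogether, $\frac{d}{d\vartheta}E\Phi=-\vartheta\varsigma^2E\Phi+o(1)$, locally uniformly in $\vartheta$. Therefore $E\Phi=e^{-\vartheta^2\varsigma^2/2}Ee^{iJ}+o(1)$. ∎

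### Proof of Theorem 1 and variance estimates

Take $\Sigma=\Omega_1-\Omega_2$ and $\mu=(1,-1)$, so that $B=0$. The eigenvalues of $P\Omega_1$ are at least one. Hence $\delta_1\le Q_{11}\le\tau n_1$, and the pair is admissible.

We have $A=n_1w_1(S_1-k_*S_2)$ with $k_*=-n_2w_2/(n_1w_1)$. On the event of Lemma 1,
$$
\widehat\mu_1=w_1\{n_1-d-D(k_*)\},\qquad \widehat\mu_2=w_2\{n_2+D(k_*)\}.
$$
So the left side of (5) at $k_*$ is $1-(\widehat\mu_1+\widehat\mu_2)/(n_1w_1)=1+O_P(1/n)$. Its derivative is at least one, and hence $\widehat k-k_*=O_P(1/n)$. By Lemma 1, $D'=O_P(n)$ near $k_*$. It follows that $m_g=1/|w_g|+O_P(1)$ and, in operator norm,
$$
\widehat R:=(M_1/m_1-M_2/m_2)^{-1}=R_1+O_P(1/n). \tag{A4}
$$

Let $e_0$ be the coordinate vector of $Y$. From now on fix
$$
x=(\psi,b),\qquad y=-e_0/P_{00},\qquad \eta=\omega^{-1/2}(0,\widehat b-b).
$$
Then $Px=(0,r)$, $Py=(-1,\theta)$ and $x^TPy=0$. For any other pair $(\widetilde P,\widetilde b)$, the target is $\widetilde\psi=-(0,\widetilde b)^T\widetilde Pe_0/\widetilde P_{00}$. Therefore
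$$
\widetilde\psi-\psi=(P_{00}/\widetilde P_{00})\{x+(0,\widetilde b-b)\}^T\widetilde Py. \tag{A5}
$$

Put $\mathcal T_t=\sqrt n\,(x+t\sqrt\omega\,\eta)^TR_ty$ and $e_2=(0,1)^T$. By Lemma 4, the $\mathcal T_t$ are asymptotically normal with covariances $nV(t\tilde t)$, where
$$
V(t)=\{s(x,x)+n_2\omega e_2\}^TH(t)s(y,y)+s(x,y)^TH(t)s(x,y). \tag{A6}
$$
Substituting $Px$ and $Py$ shows that $V(1)$ is (4). Also $C/n\ge V(1)\ge s_1(x,x)s_1(y,y)/n_1\ge c/n$.

By (5), $\widehat R^{-1}$ is proportional to $S_1-\widehat kS_2$. Thus $\widehat\psi$ is the target belonging to $(\widehat R,\widehat b)$. By (A4) and (A5), $\sqrt n(\widehat\psi-\psi)=\mathcal T_1+o_P(1)$. This proves asymptotic normality.

For the variance estimate, the identity $P\Omega_1=I+P\Omega_2$ gives
$$
N-Q=\operatorname{diag}(1/|w_1|,1/|w_2|)-Q_{12}\mathbf 1\mathbf 1^T.
$$
For $\rho$ near one, apply Lemma 2 to the pair $(\Omega_1-\rho\Omega_2,(1,-\rho))$. Its matrix $A$ is proportional to $S_1-k(\rho)S_2$, where
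$$
k(\rho)=\rho\,\frac{1-\{d+e(\rho)\}/n_1}{1+e(\rho)/n_2},\qquad e(\rho)=\rho\operatorname{tr}\{\Omega_2(\Omega_1-\rho\Omega_2)^{-1}\}. \tag{A7}
$$
The lemma gives $D\{k(\rho)\}=e(\rho)+O_P(1)$. Moreover, $e'(1)=Q_{12}$ and
$$
(\log k)'(1)=1-Q_{12}(|w_1|+|w_2|)=|w_1w_2|\det(N-Q)\ge c.
$$
The function $D$ is convex, and $k$ and $e/n$ have bounded second derivatives near one. Bracketing $D'(\widehat k)$ between difference quotients gives
$$
\widehat kD'(\widehat k)=\frac{Q_{12}}{1-Q_{12}(|w_1|+|w_2|)}+o_P(n).
$$
Consequently $\widehat G=N-Q+o_P(n)$.

Finally, $v_1=R_1(x+\sqrt\omega\,\eta)+o_P(1)$ and $v_2=R_1y+o_P(1)$ in norm. Write $H=H(1)$. Lemma 3 gives, up to $o_P(1/n)$,
$$
h_{22}=Hs(y,y),\qquad h_{12}=Hs(x,y),\qquad h_{11}=H\{s(x,x)+\omega Qe_2\}.
$$
For the last formula, replace the quadratic form in $\eta$ by its conditional mean, and sum Lemma 3 over the eigenvectors of $\Omega_2$. Since $HQe_2+e_2=n_2He_2$, we obtain $\widehat V=V+o_P(1/n)$. ∎

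### A conjugate mixture

We first remove the remaining coefficients. After orthogonal transformations of the observations, the data consist of independent normal vectors of three kinds:

- $n_g$ centered vectors with covariance $\Omega_g$, for $g=1,2$;
- the vector $\widehat b/\sqrt\omega$;
- further vectors whose means vary freely when $(\Omega_1,\Omega_2,b)$ is fixed.

Give the free means independent centered normal priors, under which $C_1$ is almost surely invertible. For fixed $n$, let their variances tend to infinity. In total variation, the vectors of the third kind then become independent of $(\Omega_1,\Omega_2,b)$, uniformly over bounded covariances. It therefore suffices to prove the lower bounds for randomized procedures based on $(M_1,M_2,\eta)$. Let $\mathbb P$ be their law at the given parameter.

Take finitely many admissible pairs $(\Sigma,(t_j,-t_j))$, with $\Sigma=\Omega_1-\Omega_2$ and $|t_j|\ge c$. Denote their associated quantities by $w_{gj},B_j,A_j,R_j$. Put
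$$
f_j=\kappa_j(x_j+\rho_j\eta),\qquad \Psi=\tfrac12\sum_j(\log\det R_j+f_j^TR_jf_j),
$$
where $x_j=O(1)$, $\kappa_j=O(n^{1/4})$ and $\rho_j=O(n^{-1/2})$ are deterministic. Let $\mathcal G$ be the event that all $A_j\succeq c_0I$, $\|S_g\|\le C_0$ and $|\eta|^2\le C_0n$, for a large $C_0$.

For a matrix $U$ with columns $u_j$, define a law $\mathbb P_U$, whenever it can be normalized, by
$$
\frac{d\mathbb P_U}{d\mathbb P}=c(U)\exp\sum_j\big\{-\tfrac12u_j^T(A_j-B_j)u_j+\kappa_j\rho_j\eta^Tu_j\big\}.
$$
Under $\mathbb P_U$, the vector $\eta$ is $N(\Omega_2\sum_j\kappa_j\rho_ju_j,\Omega_2)$. The $M_g$ are Wishart with covariances
$$
\widetilde\Omega_g=\Omega_g-\Omega_gU\{\operatorname{diag}_j(1/w_{gj})+U^T\Omega_gU\}^{-1}U^T\Omega_g,
$$
and the three statistics remain independent. Let $\mathbb P^*$ be the joint law in which the data follow $\mathbb P$ and, given the data, the $u_j$ are independent $N(R_jf_j,R_j)$.

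**Lemma 5.** *Let $\mathcal K$ be a compact set on which $\mathbb P_U$ is defined. Suppose that $\inf_{\mathcal K}\mathbb P_U(\mathcal G)\to1$ and $\mathbb P^*(U\in\mathcal K)\to1$. Then there is a prior on $\mathcal K$ under which the joint law of the data and $U$ is within $o(1)$, in total variation, of the law $\mathbb Q\propto1_{\mathcal G}e^\Psi\,\mathbb P^*$. The density $d\mathbb Q/d\mathbb P^*$ is bounded in every $L^k$. In particular, $\mathbb Q$ is contiguous to $\mathbb P^*$.*

*Proof.* Consider the convex set where $\|S_g\|\le C_0$ and $|\eta|^2\le C_0n$. On it $|f_j|^2=O(\sqrt n)$, so $\Psi$ is an $O(1)$-Lipschitz function of the underlying standard normal variables. Extend it to the whole space with the same constant. Gaussian concentration bounds every exponential moment of the centered extension. Since $\mathbb P(\mathcal G)\to1$, the claim about the density follows.

Take the prior density proportional to
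$$
1_{\mathcal K}(U)\,c(U)^{-1}\exp\sum_j\big(-\tfrac12u_j^TB_ju_j+\kappa_jx_j^Tu_j\big).
$$
With respect to $\mathbb P\otimes dU$, the joint density is proportional to $1_{\mathcal K}\exp\sum_j(-\frac12u_j^TA_ju_j+f_j^Tu_j)$. Completing the square shows that this law and $\mathbb Q$ are proportional on $\mathcal G\times\mathcal K$. Both give that set probability tending to one: the first by the assumption on $\mathbb P_U$, and the second by contiguity. ∎

By Lemma 2, the following estimates hold under $\mathbb P^*$, and hence under the mixture:
$$
u_j^TFu_k=1_{j=k}\operatorname{tr}(FP)+O_P(\sqrt n),\qquad \tilde x^Tu_j=\kappa_j\tilde x^TPx_j+O_P(1). \tag{A8}
$$
Let $\mathcal U$ have the pairs of columns $(\Omega_1u_j,\Omega_2u_j)$. Then $\widetilde\Omega_1-\widetilde\Omega_2=\Sigma-\mathcal U\Gamma\mathcal U^T$, where, by (A8),
$$
\Gamma^{-1}=\bigoplus_jN/t_j+O_P(\sqrt n),\qquad \mathcal U^TP\,\mathcal U=\bigoplus_jQ+O_P(\sqrt n). \tag{A9}
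$$

### Proof of Theorem 2

Pass to a subsequence along which $N/n$, $Q/n$, $n\omega$ and the vectors $s(\cdot,\cdot)$ in (A6) converge. For small $|t|$,
$$
H(t)=\sum_{k\ge1}t^kN^{-1}(QN^{-1})^{k-1},\qquad nV(t)\to\sum_{k\ge1}V_kt^k,
$$
with $0\le V_k\le C^k$ and $V_1>0$. If $\tau_\infty<1$, then $\sum_kV_k=V_\infty$.

If $\tau_\infty\ge1$, the limit of $N^{-1/2}QN^{-1/2}$ has positive entries, because the $\lambda_j$ are bounded away from one. Its leading eigenvector thus has a nonzero first coordinate. Keeping only the first coordinates in the first term of (A6) gives $V_k\ge c\,\tau_\infty^{k-1}$. So $\sum_kV_k=V_\infty$ in this case as well.

*The priors.* Fix distinct negative numbers $t_1,\dots,t_L$, real numbers $\nu_1,\dots,\nu_L$, and $z_0>0$. Put $\nu_0=z_0\max_l|\nu_l|$. For $|z|\le z_0$, use the $2L$ indices $j=(l,\pm)$, with
$$
t_j=t_l,\qquad x_j=x\pm y,\qquad \rho_j=t_l\sqrt\omega,\qquad \kappa_j^2=\sqrt n\,(\nu_0\pm z\nu_l)/2.
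$$
Let $\mathcal K=\{\max_j|u_j|^2\le C'n\}$. Since $R_j\preceq I/c_0$, a single $C'$ gives $\mathbb P^*(U\in\mathcal K)\to1$ for all small $t_l$.

On $\mathcal K$ we have $\|\widetilde\Omega_g-\Omega_g\|\le CL\max_l|t_l|$. Also $A_j=\Sigma+O(t_j)$ whenever $\|S_g\|\le C_0$. For sufficiently small $t_l$, Lemma 5 therefore applies, and the $\widetilde\Omega_g$ are valid parameters within $\varepsilon$ of $\Omega_g$.

Because $t_j<0$, we have $w_{2j}>0$ and $\widetilde\Omega_2\preceq\Omega_2$. Given $U$, draw $\zeta\sim N(0,\Omega_2-\widetilde\Omega_2)$ and set
$$
(0,\widetilde b-b)=\sqrt\omega\,\Big(\Omega_2\sum_j\kappa_j\rho_ju_j+\zeta\Big).
$$
Averaging the model with parameter $(\widetilde\Omega_1,\widetilde\Omega_2,\widetilde b)$ over $\zeta$ gives exactly $\mathbb P_U$. Since $|\widetilde b-b|=O_P(n^{-1/4})$, each $z$ yields a prior that gives $\mathcal N_\varepsilon$ probability tending to one.

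*The likelihood.* With these choices $\Psi=\Psi_0+z\mathcal T$, where $\mathcal T=\sum_l\nu_l\mathcal T_{t_l}$ and $\Psi_0$ does not depend on $z$. Up to a constant, $\Psi_0$ is a combination, with bounded coefficients, of the variables in Lemma 4 and a variable $J$ of the type defined there.

After centering, $J$ is tight because $\Psi_0$ is. Along a further subsequence, Lemma 4 gives a joint limit in which $J$ is independent of the normal variables. Tilting this limit by $e^{\Psi_0}$ changes only the mean of $\mathcal T$. The exponential moment bounds in the proof of Lemma 5 justify passing to the limit.

Hence the data distributions $\mathbb Q_z$ satisfy, for a constant $m$,
$$
\log\frac{d\mathbb Q_z}{d\mathbb Q_0}=z(\mathcal T-m)-\tfrac12z^2\mathcal I+o(1),\qquad \mathcal T-m\to N(0,\mathcal I)\ \text{under }\mathbb Q_0. \tag{A10}
$$
Here $\mathcal I=\sum_kV_k\pi_k^2$ and $\pi_k=\sum_l\nu_lt_l^k$.

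*The target.* By Woodbury's formula and (A9), the matrix $\widetilde P=(\widetilde\Omega_1-\widetilde\Omega_2)^{-1}$ satisfies
$$
\widetilde P=P+P\,\mathcal U\mathcal H\,\mathcal U^TP,\qquad \mathcal U^T\widetilde P=\Gamma^{-1}\mathcal H\,\mathcal U^TP,\qquad \mathcal H=\bigoplus_jH(t_j)+o_P(1/n).
$$
By (A8), the $j$th block of $\mathcal U^TP\tilde x$ is $\kappa_js(\tilde x,x_j)+O_P(1)$. In particular $\widetilde P_{00}/P_{00}\to1$. The term $\sqrt\omega\,\zeta^T\widetilde Py$ has conditional variance $O(\omega/n)|\mathcal U^T\widetilde Py|^2=O_P(n^{-3/2})$ and is negligible. Substitution in (A5) gives
$$
\widetilde\psi-\psi=\sum_j\kappa_j^2\{s(x,x_j)+n_2\omega e_2\}^TH(t_j)s(y,x_j)+o_P(n^{-1/2}).
$$
Summing over the two signs and using (A6),
$$
\sqrt n(\widetilde\psi-\psi)=m'+z\sum_kV_k\pi_k+o_P(1), \tag{A11}
$$
where the constant $m'$ does not depend on $z$.

*The bound.* The maximum risk over $\mathcal N_\varepsilon$ is at least the average risk under each prior, up to $o(1)$. By (A10), the mixture experiments converge to the observation of $N(z,1/\mathcal I)$, and (A11) gives the target in that limit. Apply the Hájek–Le Cam minimax theorem (van der Vaart, 1998, Chapters 8 and 9) and let $z_0\to\infty$. This gives the stated inequality with $V_\infty$ replaced by
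$$
\Big(\sum_kV_k\pi_k\Big)^2\Big/\sum_kV_k\pi_k^2.
$$
Finally, take $t_l=-l\delta$ and solve the Vandermonde system $\pi_1=\dots=\pi_L=1$. Then $\nu_l=O(\delta^{-L})$, and $|\pi_k|\le C_L\delta^{-L}(L\delta)^k$ for $k>L$. As $\delta\to0$, the ratio tends to $\sum_{k\le L}V_k$. Letting $L\to\infty$ completes the proof. ∎

### Proof of Theorem 3

*(a)* Under the conditions of Theorem 1 we have $d\le\delta_1\le(1-c)n_1$. Lemma 1 and (A4) then show that the check is passed for small $\gamma$.

For the other claims, fix $\gamma$ and any parameter sequence satisfying (C1). We may assume $d\le(1-\gamma)n_1$. Let $\tau(\rho)$ be the value of $\tau$ for the pair $(\Omega_1,\rho\Omega_2)$, and put
$$
m(\rho)=\min\{\lambda_{\min}(\Omega_1-\rho\Omega_2),\ 1-\tau(\rho)\}.
$$
Since $\tau(0)=d/n_1$, we have $m(\rho)\ge c$ on an interval $[0,\rho_0]$. In this part all constants depend only on $K$ and $\gamma$. Fix a small $\varepsilon<c$.

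Along any subsequence with $m(\rho)>\varepsilon$ on all of $[0,1]$, the matrix $\Sigma$ is positive definite and Theorem 1 gives the coverage. Otherwise, let $\rho\in(\rho_0,1]$ be the first point with $m(\rho)=\varepsilon$. It remains to show that the check then fails with probability tending to one.

By (5), replacing $S_2$ by $\rho S_2$ can only increase $1-\widehat k\varphi_1$. So we may work with $(\Omega_1,\rho\Omega_2)$, to which Lemmas 2 and 3 and (A4) apply. There are two cases.

- If $\lambda_{\min}(\Omega_1-\rho\Omega_2)=\varepsilon$, Lemma 2 gives $\|\widehat R\|\ge1/\varepsilon-o_P(1)$.
- If $\tau(\rho)=1-\varepsilon$, choose $\tilde x$ so that $P\tilde x$ is a unit leading eigenvector of $\Omega_2$. Then $|\tilde x|\le K$, and both entries of $s(\tilde x,\tilde x)$ are at least $c$. Multiplying by a nonnegative left leading eigenvector of $QN^{-1}$ shows that some entry of $(I-QN^{-1})^{-1}s(\tilde x,\tilde x)$ is at least $c/\varepsilon$. Lemma 3 gives $\|\widehat R\|^2\ge c/\varepsilon-o_P(1)$.

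On the other hand, $\widehat R^{-1}\succeq(1-\widehat k\varphi_1)S_1$, and $S_1\succeq cI$ with probability tending to one. Hence $1-\widehat k\varphi_1\le C\sqrt\varepsilon+o_P(1)$, which is below $\gamma$ for small $\varepsilon$.

*(b)* Apply the mixture construction to the surrogates alone, with $\Omega_1=\Sigma_z$, $\Omega_2=\Sigma_e$ and $\Sigma=\Sigma_u$. Leave the conditional law of $Y$ given $Z$ unchanged. Use a single vector $u$, with $\kappa=0$ and $t=(1+\varepsilon)/\tau$, where $\varepsilon\ge0$ is small.

This pair is admissible, since $t^2\tau\le1-c$ and
$$
\delta_1=\sum_j\lambda_j^{-1}\le(\max_j\lambda_j)Q_{11}\le(1-c)\tau n_1.
$$
Let $\mathcal K$ be the set where $|u^TFu-\operatorname{tr}(FP)|\le n^{2/3}$ for all $F$ of the form $\Omega_g$ or $\Omega_gP\Omega_h$. By Lemma 2, $\mathbb P^*(u\in\mathcal K)\to1$. On $\mathcal K$, (A1) shows that the $\widetilde\Omega_g$ exist and have eigenvalues bounded away from zero and infinity.

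Put $\widetilde\Sigma_u=\widetilde\Omega_1-\widetilde\Omega_2$. On $\mathcal K$, the formulas (A9) hold with error $O(n^{2/3})$. So all eigenvalues of $\Sigma_u^{-1}\widetilde\Sigma_u$ equal one, except for
$$
1-t\tau+o(1)\qquad\text{and}\qquad1-t\tau_2+o(1), \tag{A12}
$$
where $\tau_2$ is the smaller eigenvalue of $N^{-1}Q$. Note that $\tau-\tau_2\ge2Q_{12}/\sqrt{n_1n_2}\ge c$.

To verify the other condition of Lemma 5, observe that on $\mathcal K$
$$
B+t\widetilde\Sigma_u\succeq\{1-t^2\tau-o(1)\}\Sigma_u.
$$
This matrix and the $\widetilde\Omega_g$ differ from $\Sigma_u$ and the $\Omega_g$ by bounded matrices of rank at most two. Passing to them changes $\delta_g$ and $Q$ by $O(1)$, and the weights by $O(n^{-2})$. Thus $(B+t\widetilde\Sigma_u,(t,-t))$ is admissible for the $\widetilde\Omega_g$. Lemma 1 gives $\inf_{\mathcal K}\mathbb P_u(\mathcal G)\to1$, after decreasing $c_0$ if necessary. By Lemma 5, the mixture is contiguous to $\mathbb P$.

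For $\varepsilon>0$, (A12) shows that $\widetilde\Sigma_u$ has an eigenvalue below $-c$ throughout $\mathcal K$. Contiguity proves the claim about tests.

Now take $\varepsilon=0$. By (A9) and (A12), one eigenvalue of $\widetilde\Sigma_u$ is $O_P(n^{-1/2})$ and the others exceed $c$. Replace that eigenvalue by zero to obtain $\Sigma_u^0$, with unit null vector $e$. Let $\mathbb P^0_u$ be the law of the data with parameters $\Sigma_u^0$ and $\widetilde\Omega_2$, and with the original $\theta$, $\sigma^2$ and $b$.

By (A8), $\widetilde\Omega_g-\Omega_g$ maps each bounded deterministic vector to one of length $O_P(n^{-1/2})$. Apply this to $\theta$ and to the regression coefficient of $Y$ on $Z$. It follows that the covariances of $(Y,Z)$ under $\mathbb P^0_u$ and $\mathbb P_u$ differ by $O_P(n^{-1/2})$ in Frobenius norm. The covariances of the single vector $\eta$ differ by a bounded rank-one matrix.

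The Kullback–Leibler divergence of $\mathbb P_u^0$ from $\mathbb P_u$ is therefore $O_P(1)$. Bounded divergence implies contiguity, so the mixture of the $\mathbb P_u^0$ is also contiguous to $\mathbb P$.

The last step is the argument of Gleser and Hwang (1987). Replacing $\theta$ by $\theta+\vartheta e$ does not change $\mathbb P_u^0$. After an arbitrarily small change of $b$ to make $b^Te\ne0$, we can choose $\vartheta$ to give the target any real value. Adding a sufficiently small positive multiple of $ee^T$ to $\Sigma_u^0$ then produces a parameter with that target. It satisfies (C1) with a fixed $K'$, and its law is arbitrarily close to $\mathbb P_u^0$ in total variation.

Under $\mathbb P_u^0$, a $K'$-valid set thus contains each integer with probability at least $1-\alpha-o(1)$, uniformly. By Fatou's lemma it contains infinitely many integers with at least that probability. By contiguity, its probability of being unbounded under $\mathbb P$ cannot tend to zero along any subsequence. ∎

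## References

Bai, Z. D., Miao, B. Q. and Pan, G. M. (2007). On asymptotics of eigenvectors of large sample covariance matrix. *Annals of Probability* 35, 1532–1572.

Bekker, P. A. (1994). Alternative approximations to the distributions of instrumental variable estimators. *Econometrica* 62, 657–681.

Carroll, R. J., Ruppert, D., Stefanski, L. A. and Crainiceanu, C. M. (2006). *Measurement Error in Nonlinear Models*, 2nd ed. Chapman and Hall/CRC.

Datta, A. and Zou, H. (2017). CoCoLasso for high-dimensional error-in-variables regression. *Annals of Statistics* 45, 2400–2426.

Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. *Econometrica* 65, 1365–1387.

Fuller, W. A. (1987). *Measurement Error Models*. Wiley.

Gleser, L. J. and Hwang, J. T. (1987). The nonexistence of $100(1-\alpha)\%$ confidence sets of finite expected diameter in errors-in-variables and related models. *Annals of Statistics* 15, 1351–1362.

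Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics* 50, 265–289.

Hachem, W., Loubaton, P., Najim, J. and Vallet, P. (2013). On bilinear forms based on the resolvent of large random matrices. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 49, 36–63.

Koltchinskii, V. (2021). Asymptotically efficient estimation of smooth functionals of covariance operators. *Journal of the European Mathematical Society* 23, 765–843.

Li, Z., Spiegelman, D., Wang, M., Wang, Z. and Zhou, X. (2025). Improving transportability of regression calibration under the main/external validation study design. arXiv:2503.22933; *Biometrics* 82 (2026), ujag019.

Li, Z., Spiegelman, D., Wang, M., Wang, Z. and Zhou, X. (2026). Transportability of regression calibration with external validation studies for measurement error correction. arXiv:2601.17961.

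Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Annals of Statistics* 40, 1637–1664.

Mestre, X. (2008). Improved estimation of eigenvalues and eigenvectors of covariance matrices using their sample estimates. *IEEE Transactions on Information Theory* 54, 5113–5129.

Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Annals of Statistics* 41, 1204–1231.

Pastur, L. and Shcherbina, M. (2011). *Eigenvalue Distribution of Large Random Matrices*. American Mathematical Society.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Zhao, H., Liu, M. and Wang, T. (2026). Data fusion for errors-in-variables. arXiv:2610.07048.
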